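# Horizon growth and heavy tails in the iteration count of ADMM for constrained MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine, up to logarithmic factors, how many iterations the Alternating Direction Method of Multipliers (ADMM) algorithm of East and Cannon needs on random hybrid vehicle energy management problems. We use their problem generator, narrowed so that every instance is feasible and convex after a change of variable, their initialisation, and a stopping test on the full optimality residual. For fixed penalty parameters, horizon $N\ge100$, tolerance $\epsilon\le1$ and $p\le1/2$, the iteration budget that suffices with probability $1-p$ is of order
$$\min\{N/p,\ \epsilon^{-1}+N^{1/3}\epsilon^{-2/3}\}.$$
We also show that the time taken to identify the active set has infinite mean. Constant penalties tuned to $N$ and $\epsilon$ can at best reduce the median iteration count to its square root, again up to logarithms, and this is attained when $\epsilon=1/N$.

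## I. INTRODUCTION

A Model Predictive Control (MPC) optimization must finish within one sampling interval, so a solver needs an iteration budget that is sufficient for nearly every problem it meets. ADMM [2] has inexpensive iterations, but the number it requires can differ widely between similar problems.

The general theory [3], [4] gives a bound of $O(N/\epsilon^2)$ iterations for a convex problem with horizon $N$ and bounded multipliers, and worst-case lower bounds have been obtained from specially constructed instances [5]. Boley [6] showed that ADMM can take constant steps for long periods while its active set is wrong. Lu and Yang [7] traced the slow phase of the primal-dual hybrid gradient method to near-degeneracy, and recent work gives instance-dependent identification bounds [8] and relates slow regions to nearby problems [9]. The closest probabilistic result is due to Xiong [10]. For a restarted primal-dual method on dense random linear programs, it gives upper bounds roughly proportional to $1/p$ that hold with probability $1-p$, and confirms this tail experimentally. We know of no earlier matching bounds for ADMM on random MPC problems.

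This paper is motivated by the experiments of East and Cannon [1] on plug-in hybrid electric vehicle (PHEV) energy management. They report that the growth in iteration count tapers off with the horizon, that one pair of penalty parameters serves all horizons tested, and that outliers become extreme at small tolerances. They also suggest using ADMM to find the active set for a second method. Here we establish how far these observations extend, for a convex subfamily of their random problems.

Section II defines the random problems and Section III the algorithm. Section IV presents the bounds, and Section V concludes. The formal statements and proofs are in the appendix.

## II. PROBLEM DEFINITION

The PHEV problem of [1] is
$$
\min_u\ \sum_{k=0}^{N-1}g_k(u_k)\quad\text{subject to}\quad x_{k+1}=x_k+b_k(u_k),\quad |x_{k+1}|\le2,\quad |u_k|\le\tfrac12, \tag{1}
$$
where $x_k$ is the state of charge, $u_k$ is the engine power, and
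$$
g_k(u)=\alpha_{2,k}u^2+\alpha_{1,k}u,\qquad b_k(u)=-\beta_{2,k}(d_k-u)^2-\beta_{1,k}(d_k-u).
$$

*Random data:* Throughout the paper the data are independent and uniformly distributed, with $x_0\in[-\frac12,\frac12]$ and
$$
d_k\in[-\tfrac14,\tfrac14],\quad \alpha_{1,k}\in[0.1,1],\quad \alpha_{2,k}\in[0.01,0.1],\quad \beta_{1,k}\in[\tfrac12,1],\quad \beta_{2,k}\in[0,0.1]. \tag{2}
$$
Each range lies within the one used in [1]. Some narrowing is necessary for long horizons. With the original ranges, twelve consecutive stages with $d_k,\beta_{1,k}\ge0.9$ make (1) infeasible, and such a run occurs with probability tending to one.

*Convex form:* Under (2) we have $0.35\le b_k'\le1.15$ and $|g_k'-\alpha_{1,k}|\le0.1$. As in [11], we use the variable $w_k=b_k(u_k)$, with range $W_k=[\underline w_k,\overline w_k]$ and cost $\varphi_k=g_k\circ b_k^{-1}$. Since $\varphi_k'=g_k'/b_k'$ and $\varphi_k''=2(\alpha_{2,k}b_k'+\beta_{2,k}g_k')/(b_k')^3$,
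$$
[-0.1,0.1]\subset W_k\subset[-1,1],\qquad 0\le\varphi_k'\le4,\qquad c\le\varphi_k''\le C \tag{3}
$$
for absolute constants $c,C>0$. Thus (1) is convex in $w$, and $w=0$ is feasible.

We call stage $k$ *cheap* if $\alpha_{1,k}\le0.11$, in which case $\varphi_k'\le0.6$. We call it *dear* if $\alpha_{1,k}\ge0.91$, in which case $\varphi_k'\ge0.7$.

## III. ADMM ALGORITHM

Let $(\Psi v)_k=v_0+\dots+v_{k-1}$, let $\pi$ be the elementwise projection onto $[-2,2]$, and let $|\cdot|$ denote the Euclidean norm. In terms of $w$, the iteration of [1, Sec. III] is
$$
\begin{aligned}
w_k^{j}&=\arg\min_{w\in W_k}\ \varphi_k(w)+\tfrac{\rho_1}{2}(w-v_k^{j-1}+y_k^{j-1})^2,\\
v^{j}&=\arg\min_v\ \rho_1|w^{j}-v+y^{j-1}|^2+\rho_2|x_0\mathbf 1+\Psi v-x^{j-1}+z^{j-1}|^2,\\
x^{j}&=\pi(x_0\mathbf 1+\Psi v^{j}+z^{j-1}),\\
y^{j}&=y^{j-1}+w^{j}-v^{j},\qquad z^{j}=z^{j-1}+x_0\mathbf 1+\Psi v^{j}-x^{j}.
\end{aligned} \tag{4}
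$$
The appendix of [1] analyses a variant in which $v$ and $x$ are found by one joint minimization. We treat both, writing $\chi=1$ for (4) and $\chi=0$ for the joint update. Under (2), the initialisation of [1] is $v^0=\underline w$, $x^0=\pi(x_0\mathbf 1+\Psi v^0)$ and $y^0=z^0=0$.

With $\Delta$ denoting the backward difference in $j$, the residuals are
$$
r^j=(\Delta y^j,\ \Delta z^j),\qquad s^j=\big(\rho_1\operatorname{diag}(b'(u^j))\Delta v^j,\ \chi\rho_2\Delta x^j\big).
$$
For $\chi=0$ these are the residuals of [1]. For $\chi=1$ we have appended $\rho_2\Delta x^j$, which enters the optimality conditions when $v$ and $x$ are updated in sequence (see (11)). Our upper bounds hold with or without this term, whereas the lower bounds on the stopping time use it.

Let $T$ be the first $j\ge1$ with $|r^j|\le\epsilon$ and $|s^j|\le\epsilon$. The iteration budget for failure probability $p$ is
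$$
T_p=\min\{t:\ \mathbb P(T>t)\le p\},
$$
so that $T_{1/2}$ is the median.

## IV. APPLICATION TO PHEV SUPERVISORY CONTROL

In this section $N\ge100$, $0<\epsilon\le1$ and $0<p\le\frac12$. All results hold for both values of $\chi$.

### A. Variation of iteration count with $\epsilon$ and horizon length

For any fixed $\rho_1,\rho_2>0$, Theorems 1 and 3 give
$$
cM\le T_p\le CM\log^6\frac{N}{p\epsilon},\qquad M=\min\Big\{\frac Np,\ \frac1\epsilon+\Big(\frac N{\epsilon^2}\Big)^{1/3}\Big\}, \tag{5}
$$
where $c$ and $C$ depend only on the penalties. There are three regimes.

| Tolerance | Order of $T_p$, up to logarithms |
|---|---|
| $\epsilon\ge1/N$ | $N^{1/3}\epsilon^{-2/3}$ |
| $p/N\le\epsilon\le1/N$ | $1/\epsilon$ |
| $\epsilon\le p/N$ | $N/p$ |

The iteration count therefore grows without bound as the horizon increases. At coarse tolerances its quantiles are comparable, and at fine tolerances they scale as $1/p$. This agrees qualitatively with [1], where for $N=100$ the 98th percentile is about twice the median at $\epsilon=0.14$ and about ten times the median at $\epsilon=10^{-4}$. Our constants are far from sharp, so (5) gives orders of growth and does not predict those numbers.

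Informally, the cause is a short stretch of the horizon in which saturated inputs miss a state bound by a small amount $\delta$. The multiplier there must move a fixed distance at speed $\delta$. After $j$ iterations about $N/j$ such stretches remain unresolved, each with a residual of about $1/j$.

### B. Variation of iteration count with $\rho$

Suppose that $\rho_1$ and $\rho_2$ may depend on $N$ and $\epsilon$, but not on the sampled data or on $j$. For large $N$, Theorem 2 shows that every choice satisfies
$$
T_{1/2}\ge c\,\min\{N/\log N,\ (N/\epsilon^2)^{1/3}\}^{1/2}. \tag{6}
$$
Theorem 3 shows that $\rho_1=\rho_2=\sqrt N$ gives
$$
T_{1/2}\le C\sqrt N\,\log^6(N/\epsilon). \tag{7}
$$
These constants are absolute. For $\epsilon=1/N$, and up to logarithms, every fixed pair of penalties needs order $N$ iterations and the best tuned pair needs order $\sqrt N$. No single pair is therefore close to optimal for all horizons.

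### C. Identification of the active set

For fixed penalties and $j\ge CN$, Theorem 1 shows that with probability at least $cN/j$ the bounds active at $(u^j,x^j)$ cannot all be active at any feasible point. The last iteration with an incorrect active set therefore has infinite mean. For each $N\ge100$ the ranges (2) have positive probability under the generator of [1], so the mean is also infinite over the feasible instances of that generator.

## V. CONCLUSIONS

We have characterised the iteration budget of the algorithm of [1], up to logarithmic factors, on a convex family of random PHEV problems. With fixed penalties, the growth with horizon length and the heavy tail occur for every choice of their values. Tuning the penalties to the horizon reduces the growth but cannot remove it. The logarithmic gaps remain open, as does the best tuned exponent when $\epsilon\gg1/N$. Penalties that change during a run, and nonconvex instances, are not covered.

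## Appendix

We write $\rho=\rho_1$, $\kappa=\rho_2/\rho_1$ and $R^j=(|r^j|^2+|s^j|^2)^{1/2}$, and condition on $x_0$. Stage $k$ joins nodes $k$ and $k+1$. The positive constants $c,C$ may change from line to line. They depend at most on $\rho_1,\rho_2$, and we indicate where they depend on less. The convergence theorem of [1] is not used.

### A. Optimality

Define $\xi^j=x_0\mathbf 1+\Psi v^j$ with $\xi^j_0=x_0$, the *price* $\lambda^j=-\rho(y^j+\Delta v^j)$, and $\nu^j=\rho\kappa z^j$. Set $\varphi_k=+\infty$ outside $W_k$, and let $\mathcal N$ be the normal cone of $[-2,2]$. At every iteration $j\ge1$, the optimality conditions of the updates give
$$
\lambda_k\in\partial\varphi_k(w_k),\qquad \nu_k\in\mathcal N(x_k), \tag{8}
$$
$$
y=\kappa\Psi^\top(z+\chi\Delta x),\qquad \Delta y=w-v,\qquad \Delta z=\xi-x. \tag{9}
$$
In particular, $\nu_k\le0$ unless $x_k=2$, and $\nu_k\ge0$ unless $x_k=-2$. With $\lambda_N=\Delta v_N=\Delta z_0=f_0=0$, define the *defects*
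$$
a_k:=x_{k+1}-x_k-w_k=\Delta z_k-\Delta z_{k+1}-\Delta y_k, \tag{10}
$$
$$
f_k:=\lambda_k-\lambda_{k-1}-\nu_k=\rho(\chi\kappa\Delta x_k-\Delta v_k+\Delta v_{k-1}). \tag{11}
$$
Then $|a|^2+|f|^2\le CR^2$ with $C$ absolute.

The optimality conditions of (1) are (8) together with $a=f=0$. Since the constraints are linear in $(w,x)$, they have a solution $(w^*,x^*,\lambda^*,\nu^*)$. This gives a constant run of the algorithm, with $v^*=w^*$, $y^*=-\lambda^*/\rho$ and $z^*=\nu^*/(\rho\kappa)$.

Let $L=49$ and $\eta=10^{-4}$. We use three definitions.

- A set of stages is *clean* if $|a_k|,|f_k|\le\eta$ for each of its indices.
- An *anchor* is a node preceded by $L$ cheap stages and followed by $L$ dear stages.
- A *trap* is a run of 100 stages: $L$ cheap stages, a dear stage $i$, a cheap stage $i+1$, and $L$ dear stages. Its *gap* is $\theta=\underline w_i+\overline w_{i+1}$.

**Lemma 1.** *Let $(w,x,\lambda,\nu)$ satisfy (8).*

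*a) If $|a_l|\le\eta$ for $k\le l<k':=\min\{k+L,N\}$, then $|\lambda_k|\le4+\sum_{l=k+1}^{k'}|f_l|$. In particular $|\lambda_k^*|\le4$.*

*b) If the $2L$ stages defining an anchor $i$ are clean, then $\nu_i\ge0.07$ and $x_i=2$.*

*c) In a clean trap, $\lambda_i>0.62$ forces $x_i=2$ and $w_{i+1}=\overline w_{i+1}$, and these imply $a_i+a_{i+1}\le-\theta$. Likewise $\lambda_i<0.68$ forces $w_i=\underline w_i$ and $x_{i+2}=2$, and these imply $a_i+a_{i+1}\ge-\theta$.*

*Proof.* a) Suppose that $\lambda_k$ exceeds the bound. Whenever $\lambda_l>4$ we have $w_l=\overline w_l$, so $x_{l+1}\ge x_l+0.09>-2$ and $\lambda_{l+1}\ge\lambda_l-|f_{l+1}|$. Hence $\lambda_l>4$ for $k\le l\le k'$. If $k'=N$ this contradicts $\lambda_N=0$. Otherwise the state rises by at least $0.09L>4$, which is impossible. Negative prices are treated symmetrically.

b) In a clean cheap stage, $\lambda_l>0.6$ gives $x_l\le x_{l+1}-0.09<2$, and so $\lambda_{l-1}\ge\lambda_l-\eta$. If the last price in a clean run of $L$ cheap stages exceeded $0.61$, the state would therefore rise by more than 4 over the run. So that price is at most $0.61$.

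In a clean run of dear stages, $\lambda_l<0.7$ gives $x_{l+1}\le x_l-0.09<2$, and so $\lambda_{l+1}\le\lambda_l+\eta$. The first price in such a run of length $L$ is therefore at least $0.69$. At an anchor these bounds give $\nu_i\ge0.08-\eta$.

c) By the same bounds, $\lambda_{i-1}\le0.61$ and $\lambda_{i+2}\ge0.69$. If $\lambda_i>0.62$, then $\nu_i>0$ and $x_i=2$. Hence $x_{i+1}>-2$ and $\lambda_{i+1}\ge\lambda_i-\eta>0.6$, so $w_{i+1}=\overline w_{i+1}$.

If $\lambda_i<0.68$, then $w_i=\underline w_i$ and $x_{i+1}<2$. Hence $\lambda_{i+1}\le\lambda_i+\eta$, so $\nu_{i+2}>0$ and $x_{i+2}=2$. Both inequalities follow from $a_i+a_{i+1}=x_{i+2}-x_i-w_i-w_{i+1}$. ∎

For $\zeta=(v,x,y,z)$ define
$$
\|\zeta\|^2=|v|^2+|y|^2+\kappa(|z|^2+\chi|x|^2),\qquad \sigma=v+y,\qquad \tau=z+\chi x.
$$
A tilde denotes the difference between two runs. Taking the second run to be the constant one, set
$$
V^j=\|\tilde\zeta^j\|^2,\quad \Gamma^j=\langle\tilde\lambda^j,\tilde w^j\rangle+\langle\tilde\nu^j,\tilde x^j\rangle,\quad E^j=\|\Delta\zeta^j\|^2,\quad H^j=\Gamma^j/\rho+E^j.
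$$
Every elementwise product in $\Gamma^j$ is nonnegative by (8). For fixed penalties, $cE^j\le(R^j)^2\le CE^j$. The next lemma is the standard Lyapunov calculation [2]–[4], with the term $\Gamma^j$ retained.

**Lemma 2.** *Any two runs on the same problem satisfy*
$$
\|\tilde\zeta^{j-1}\|^2-\|\tilde\zeta^j\|^2=\tfrac2\rho\big(\langle\tilde\lambda^j,\tilde w^j\rangle+\langle\tilde\nu^j,\tilde x^j\rangle\big)+|\Delta\tilde\sigma^j|^2+\kappa|\Delta\tilde\tau^j|^2. \tag{12}
$$
*The iteration is therefore nonexpansive, and $E^j$ is nonincreasing. With constants depending only on $\kappa$ and a lower bound on $\rho$,*
$$
V^0\le CN,\qquad V^{j-2}-V^j\ge cH^j\quad(j\ge3),\qquad E^j\le CN/j. \tag{13}
$$

*Proof.* By (9),
$$
\tfrac1\rho\big(\langle\tilde\lambda,\tilde w\rangle+\langle\tilde\nu,\tilde x\rangle\big)=-\langle\tilde y+\Delta\tilde v,\tilde v+\Delta\tilde y\rangle+\kappa\langle\tilde z,\tilde x\rangle,
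$$
and $\langle\tilde y,\tilde v\rangle=\kappa\langle\tilde z+\chi\Delta\tilde x,\tilde x+\Delta\tilde z\rangle$. Substituting and using $2\langle q,\Delta q\rangle=\Delta|q|^2+|\Delta q|^2$ gives (12). Comparing a run with its shift shows that $E^j$ is nonincreasing, and Lemma 1a gives $V^0\le CN$.

For $j\ge2$, (8) gives $\Delta x_k^j\Delta z_k^j\ge0$, so $|\Delta z_k^j|+\chi|\Delta x_k^j|=|\Delta\tau_k^j|$. For $j\ge3$, (9) then gives
$$
\langle\Delta y^j,\Delta v^j\rangle=\kappa\langle\Delta z^j+\chi\Delta^2x^j,\ \Delta x^j+\Delta^2z^j\rangle\ge-C(|\Delta\tau^j|^2+|\Delta\tau^{j-1}|^2).
$$
Hence $E^j\le C(|\Delta\sigma^j|^2+|\Delta\tau^j|^2+|\Delta\tau^{j-1}|^2)$, and two steps of (12) give the second bound in (13). The third follows by summation and monotonicity. ∎

### B. Lower bounds

The iterates depend on the data with a Lipschitz constant of order $j$, whereas the optimal price in a trap jumps when $\theta$ changes sign. We exploit this in many traps at once, using the hypercube argument of Assouad [12]. The constants in Lemmas 3 and 4 are absolute.

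**Lemma 3.** *Suppose that two problems have the same $x_0$, and that their $w$-updates differ by at most $h$ at every common argument. Then*
$$
|\tilde w^j|,\ |\tilde\lambda^j|/\rho\ \le\ 3(\|\tilde\zeta^0\|+jh).
$$
*Changing $d_k$ by $t$ changes the update of $w_k$ by at most $C|t|$. Changing $\alpha_{1,k}$ within its range changes it by at most $3/\rho$.*

*Proof.* Take one step of each problem from a common point. Then $\tilde w=\tilde v+\tilde y$, $\Psi\tilde v=\tilde x+\tilde z$, $\tilde y=\kappa\Psi^\top(\tilde z+\chi\tilde x)$ and $\langle\tilde x,\tilde z\rangle\ge0$. It follows that $\langle\tilde y,\tilde v\rangle\ge\kappa(|\tilde z|^2+\chi|\tilde x|^2)$, and so $\|\tilde\zeta\|\le|\tilde w|\le h$. Nonexpansiveness now gives $\|\tilde\zeta^j\|\le\|\tilde\zeta^0\|+jh$. The first claim follows from $w=v+\Delta y$ and $\lambda=-\rho(y+\Delta v)$.

The value of $w$ determines $u-d_k$, and hence $b_k'(u)$, independently of $d_k$. Changing $d_k$ by $t$ therefore changes $\varphi_k'(w)$ by at most $|t|$, and it moves the endpoints of $W_k$ by at most $1.15|t|$. Restrict both subproblems to their common interval, which moves each minimizer by at most $1.15|t|$. The restricted minimizers differ by at most $|t|/(\rho+c)$, by (3). Changing $\alpha_{1,k}$ leaves $W_k$ fixed and changes $\varphi_k'$ by at most 3. ∎

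Divide the horizon into $\lfloor N/100\rfloor$ disjoint windows of 100 stages. In a trap, $\theta$ decreases with $d_i$ at a rate of at least $0.35$. For $\delta\le1/16$, call a window *critical* if:

- it is a trap;
- $\theta$ vanishes at some value $\bar d\in[-\frac18,\frac18]$ of $d_i$;
- $\delta\le|d_i-\bar d|\le2\delta$.

The second condition has positive probability. Indeed, $\bar d=0$ when the middle stages have equal $\beta_1$, zero $\beta_2$ and $d_{i+1}=0$, and $\bar d$ is continuous in these data. The number $n$ of critical windows is therefore binomial, with mean $\bar n\ge cN\delta$. We will use $\mathbb P(n\ge1)\ge1-e^{-\bar n}$ and $\mathbb P(n<\bar n/2)\le e^{-\bar n/8}$.

**Lemma 4.** *There is an absolute $c_0>0$ with the following property. Let $\rho j\delta\le c_0$. Given $n\ge1$, with probability at least $1-\min\{\frac12,e^{-n/8}\}$ both of the following hold:*

*a) $(R^j)^2\ge cn\delta^2$;*

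*b) either $R^j\ge c$, or the bounds active at iteration $j$ cannot all be active at a feasible point.*

*Proof.* Condition on the set of critical windows, on $|d_i-\bar d|$ in each, and on all other data. The signs of the $n$ gaps are then independent fair coins. Let $\hat\lambda^j$ be the price for the reference problem in which each of these $d_i$ is replaced by $\bar d$. It does not depend on the coins.

Both problems have the same $x^0$, because $x_k^0=-2$ for $k\ge25$ and only stages $i\ge49$ are altered. Their vectors $v^0$ differ by at most $C\delta\sqrt n$. By Lemma 3,
$$
|\lambda^j-\hat\lambda^j|\le C\rho j\delta\sqrt n.
$$
For small $c_0$, fewer than $n/8$ critical windows have $|\lambda_i^j-\hat\lambda_i^j|\ge0.03$.

Call a critical window *misled* if $\theta>0$ and $\hat\lambda_i^j\ge0.65$, or if $\theta<0$ and $\hat\lambda_i^j<0.65$. The number of misled windows is binomial with parameters $n$ and $\frac12$. By symmetry and Hoeffding's inequality, it is at least $n/4$ with the stated probability.

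On that event, at least $n/8$ windows have $\theta>0$ and $\lambda_i^j>0.62$, or $\theta<0$ and $\lambda_i^j<0.68$. Each of these either fails to be clean or, by Lemma 1c, has $|a_i+a_{i+1}|\ge|\theta|\ge0.35\delta$. Summing squared defects proves a).

If one of these windows is not clean, then $R^j\ge c$. If it is clean, the two active bounds given by Lemma 1c imply $a_i+a_{i+1}\ne0$ at any point of the constraint box where they are active. This proves b). ∎

**Theorem 1.** *Fix $\rho_1,\rho_2>0$ and assume (2). For $N\ge100$, $0<\epsilon\le1$ and $0<p\le\frac12$, we have $T_p\ge cM$, with $M$ as in (5). Moreover, for each $j\ge CN$, with probability at least $cN/j$ the bounds active at iteration $j$ cannot all be active at a feasible point.*

*Proof.* Let $\delta=K/M$ and $t=\lfloor c_0/(\rho\delta)\rfloor$, where $K$ is a large constant. If $\delta>1/16$ or $t=0$, then $M$ is bounded and $T_p\ge1$ suffices. Otherwise apply Lemma 4 with $j=t$, noting that $\bar n\ge cKp$.

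If $\bar n\ge100$, then with probability greater than $\frac12$ we have both $n\ge\bar n/2$ and Lemma 4a. If $\bar n<100$, then with probability at least $\bar n/201$ we have both $n\ge1$ and Lemma 4a. For large $K$, in either case there is an event of probability greater than $p$ on which
$$
(R^t)^2\ge c(\delta^2+N\delta^3)\ge cK^2\epsilon^2.
$$
The last step uses $M\le2\max\{1/\epsilon,(N/\epsilon^2)^{1/3}\}$. Since $E^j$ is nonincreasing, increasing $K$ gives $(R^j)^2>2\epsilon^2$ for all $j\le t$ on this event. Hence $T_p>t$.

For the second claim take $\delta=c_0/(\rho j)$, so that $\mathbb P(n\ge1)\ge cN/j$. By (13), $(R^j)^2\le CN/j$. This excludes the first alternative in Lemma 4b once $j/N$ is large enough. ∎

**Theorem 2.** *Assume (2). There are absolute constants $c,N_0>0$ such that (6) holds for all $N\ge N_0$, all $0<\epsilon\le1$ and all $\rho_1,\rho_2>0$.*

*Proof.* Let $M_0=\min\{N/\log N,(N/\epsilon^2)^{1/3}\}$ and $t=\lfloor c_1\sqrt{M_0}\rfloor$. We choose a large $K$, then a small $c_1\le\min\{1,c_0/K\}$, then a large $N_0$, all absolute. It suffices to show that $\mathbb P(T>t)>\frac12$.

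i) Suppose that $\rho\le\sqrt{M_0}$, and take $\delta=K/M_0$. Then $\rho t\delta\le c_0$ and $\bar n\ge cK\log N$. Except with probability $e^{-\bar n/8}+te^{-\bar n/16}<\frac12$, we have $n\ge\bar n/2$ and Lemma 4a holds for every $j\le t$. Then $(R^j)^2\ge cN\delta^3\ge cK^3\epsilon^2>2\epsilon^2$ for all these $j$.

ii) Suppose that $\rho>\sqrt{M_0}$. Now let $n$ count the windows that have $L$ cheap stages first and $L$ dear stages last, one stage of each type in the middle positions $i,i+1$, and $\underline w_i+\overline w_{i+1}\ge0.01$. Then $n\ge cN$ except with probability $e^{-cN}$.

Condition on everything except the order of the two middle values of $\alpha_1$ in these windows. The orders are independent fair coins. Let $\hat w^j$ be the iterate when both values are replaced by $\frac12$ in each window. The initial points agree, so Lemma 3 gives $|w^j-\hat w^j|\le13c_1\sqrt n$ for $j\le t$. Fewer than $n/8$ windows therefore have $|w_i^j-\hat w_i^j|\ge0.04$.

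Consider a clean window. If its dear middle stage comes first, then Lemma 1c and $\theta>2\eta$ give $\lambda_i\le0.62$, so $w_i\le-0.1$. If its cheap middle stage comes first, then node $i+1$ is an anchor, so $x_{i+1}=2$ and $w_i\ge-\eta$.

Call a window misled if its dear stage comes first and $\hat w_i^j\ge-0.05$, or its cheap stage comes first and $\hat w_i^j<-0.05$. A clean misled window has $|w_i^j-\hat w_i^j|\ge0.04$. Except with probability $te^{-n/8}$, at least $n/4$ windows are misled at every $j\le t$. At least $n/8$ are then not clean, so $(R^j)^2\ge cN>2\epsilon^2$. ∎

### C. Upper bounds

We bound the iterates uniformly, derive an error bound away from nearly degenerate stretches, count those stretches, and finally convert distances into residuals. In Lemmas 5 and 6 the constants depend only on $\kappa$ and a lower bound on $\rho$.

**Lemma 5.** *Every entry of $v^j,x^j,y^j,z^j$ is at most $C$ in absolute value.*

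*Proof.* i) With $x^{-1}=x^0$, the first equation of (9) also holds for $j=0$. Differencing it in $j$ gives $w-v=\kappa\Psi^\top(\xi-\hat x)$, where $\hat x=x-\chi\Delta^2x$ has entries in $[-6,6]$. With $w_N=v_N=0$, this reads
$$
\kappa(\xi_k-\hat x_k)=(w_{k-1}-v_{k-1})-(w_k-v_k).
$$
If $\xi$ is maximal at $k\ge1$, then $v_{k-1}\ge0\ge v_k$, so $\xi_k\le6+2/\kappa$. The minimum is treated in the same way. The entries of $\xi,v,\Delta y,\Delta z$ are therefore bounded.

ii) Let $F_k=y_k(\xi_k-x_0)$, with $y_N=0$, so that $F_0=F_N=0$. By (9) and i),
$$
y_k\Delta y_k+\kappa z_{k+1}\Delta z_{k+1}\le y_kw_k-\kappa z_{k+1}(x_{k+1}-x_0)+F_k-F_{k+1}+C.
$$
By (3) and (8), $\lambda_kw_k\ge0.1|\lambda_k|-C$, which gives $y_kw_k\le-0.1|y_k|+C$. Also $z_k(x_k-x_0)\ge1.5|z_k|$.

Fix an index $m$, and let $\omega_k=e^{-\gamma|k-m|}$ and $Q^j=\sum_k\omega_k\big((y_k^j)^2+\kappa(z_{k+1}^j)^2\big)$. Summation by parts gives
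$$
\sum_k\omega_k(F_k-F_{k+1})\le C(e^\gamma-1)\sum_k\omega_k|y_k|.
$$
For a sufficiently small constant $\gamma$ we obtain
$$
Q^j-Q^{j-1}\le C-c\sum_k\omega_k(|y_k^j|+|z_{k+1}^j|).
$$
Let $Y$ be the largest absolute entry of $y$ or $z$ up to a given iteration. Whenever $Q^j>Q^{j-1}$, the last sum is at most $C$, and so $Q^j\le CY$. Since $Q^0=0$, we have $Q^j\le CY$ throughout. Taking $m$ where $Y$ is attained gives $Y^2\le CY$. ∎

**Assumption 1.** *Every $\ell$ consecutive nodes in $\{1,\dots,N\}$ include an anchor.*

By independence of disjoint runs of stages, this fails with probability at most $CNe^{-c\ell}$, where the constants are absolute. When it holds, the Cauchy–Schwarz inequality shows that every sequence with $q_0=0$ satisfies
$$
|q|^2\le2\ell\sum_{\text{anchors }k}q_k^2+2\ell^2\sum_k(q_{k+1}-q_k)^2. \tag{14}
$$

For $0<\delta<0.1$, call node $k$ *tight* if $k=0$ or $|x_k^*|\ge2-\delta$. Anchors are tight by Lemma 1b, so the tight nodes cut the horizon into blocks of at most $\ell$ stages. The price $\lambda^*$ is constant on each block. A block is *degenerate* if both its end nodes are tight and each of its $w_k^*$ is within $\delta$ of an endpoint of $W_k$. Let $n_\delta$ be the number of degenerate blocks.

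**Lemma 6.** *Under Assumption 1, with $\Lambda=\rho+1/(\rho\delta)$,*
$$
V^t\le C\ell n_\delta+CN\exp\!\big(-ct/(\ell^2\Lambda)\big).
$$

*Proof.* Tildes denote differences from the constant run. By (10) and (11), $|a|^2+|f|^2/\rho^2\le CE$.

i) By (3), $|\tilde w|^2\le C\Gamma$. At an anchor, Lemma 1b gives $\tilde\nu_k\tilde x_k\ge0.07|\tilde x_k|\ge c\tilde x_k^2$. Since $\tilde x_{k+1}-\tilde x_k=\tilde w_k+a_k$, (14) and (9) give
$$
|\tilde w|^2+|\tilde v|^2+|\tilde x|^2+|\tilde\xi|^2\le C\ell^2\rho H. \tag{15}
$$

ii) Let $\lambda^\flat$ be $\lambda$ clipped to $[-4,4]$. The hypothesis of Lemma 1a fails for at most $CE$ indices, and at these $|\lambda_k|\le C\rho$ by Lemma 5. Hence $|\lambda-\lambda^\flat|^2\le C\rho^2E$.

Put $\mu=\lambda^\flat-\lambda^*$, so that $|\mu_k|\le\min\{8,|\tilde\lambda_k|\}$ and $\mu_N=0$. Suppose that $w_k^*$ is more than $\delta$ from both endpoints of $W_k$. Either $w_k$ is interior and $|\tilde\lambda_k|\le C|\tilde w_k|$, or $|\tilde w_k|\ge\delta$. In both cases
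$$
\mu_k^2\le C\tilde\lambda_k\tilde w_k/\delta.
$$
At a node that is not tight, $\nu_k^*=0$ and $\tilde\nu_k\tilde x_k\ge\delta|\nu_k|$. Therefore
$$
(\mu_k-\mu_{k-1})^2\le\min\{8,|\nu_k|+|f_k|\}^2\le16\tilde\nu_k\tilde x_k/\delta+2f_k^2.
$$
Every nondegenerate block either contains a stage of the first kind, or ends at a node $N$ that is not tight, where $\mu_N=0$. Summing increments within each block gives
$$
|\mu|^2\le C\ell^2(\Gamma/\delta+|f|^2)+64\ell n_\delta.
$$

iii) We have $\tilde y=-\tilde\lambda/\rho-\Delta v$ and $\rho\kappa\tilde z_k=\tilde\lambda_k-\tilde\lambda_{k-1}-f_k$. Steps i) and ii) thus give $V^j\le C\ell^2\Lambda H^j+C\ell n_\delta$. By (13), the quantity $U^j=V^j-C\ell n_\delta$ satisfies $(1+c/(\ell^2\Lambda))U^j\le U^{j-2}$ for $j\ge3$. Iterating this from $U^1,U^2\le CN$ proves the lemma. ∎

**Lemma 7.** *With $C$ absolute, the events $\{n_\delta>0\}$ and $\{n_\delta>CN\ell^3\delta+\ell^2\}$, each intersected with Assumption 1, have probability at most $CN\ell^3\delta$ and $\ell e^{-\ell}$ respectively.*

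*Proof.* Consider a degenerate block starting at stage $i$, and round each $w_k^*$ in it to the nearer endpoint of $W_k$. The sum of the rounded values is within $(\ell+2)\delta$ of one of the numbers $0,\pm4,\pm2-x_0$. The upper endpoint is chosen exactly when the common price is at least the value of $\varphi_k'$ at the midpoint of $W_k$.

Let $\mathcal A_i$ be the event that such a coincidence holds for some length at most $\ell$, either endpoint of $W_i$, and some price threshold applied to the later stages. Given all data except $d_i$, there are at most $10\ell^2$ combinations of length, endpoints and target. Each endpoint of $W_i$ decreases with $d_i$ at a rate of at least $0.35$, so each combination has probability at most $C\ell\delta$. Thus $\mathbb P(\mathcal A_i)\le C\ell^3\delta$. Since $n_\delta\le\sum_i\mathbf 1_{\mathcal A_i}$, the first bound follows.

The event $\mathcal A_i$ depends only on stages $i,\dots,i+\ell-1$. Within one residue class modulo $\ell$, the sum $X$ of the indicators therefore satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. Hence $\mathbb P(X>2\mathbb EX+\ell)\le e^{-\ell}$, and summing over the classes gives the second bound. ∎

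**Lemma 8.** *For fixed penalties, under Assumption 1, $E^{4t}\le C\ell^2V^t/t^2$ for all $t\ge1$.*

*Proof.* We first show that $\sum_{j>m}E^j\le C\ell^2H^m$ for $m\ge3$.

i) Apply (12) to the run and its shift, use the strong convexity in (3), and sum over $j>m$. Since $\Delta v^{j-1}=\Delta w^j-\Delta^2\sigma^j$, we obtain
$$
\sum_{j>m}\big(|\Delta w^j|^2+|\Delta^2\sigma^j|^2+|\Delta^2\tau^j|^2+|\Delta v^{j-1}|^2\big)\le CE^m. \tag{16}
$$

ii) In this step let $\chi=1$. We claim that at most $CE^m$ pairs $(j,k)$ have $j\ge m$, $k$ an anchor, and $x_k^j\ne2$.

For such a pair, Lemma 1b gives a defect larger than $\eta$ within distance $L$ of $k$. By (10) and (11), some entry of $\Delta v^j$, $\Delta\sigma^j$ or $\Delta\tau^j$ within distance $L+1$ of $k$ then exceeds a constant $\eta'$ in absolute value. Here we used $\Delta y=\Delta\sigma-\Delta v$ and $|\Delta x_l|+|\Delta z_l|=|\Delta\tau_l|$.

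By (16), there are at most $CE^m$ such entries of $\Delta v$. Now suppose that $|\Delta\sigma_l^j|>\eta'$. Since $\sigma_l$ is bounded by Lemma 5, its increment must change by at least $\eta'/2$ within a bounded number $J$ of further iterations. Hence
$$
\sum_{i=j+1}^{j+J}(\Delta^2\sigma_l^i)^2\ge\frac{(\eta')^2}{4J}.
$$
By (16) there are at most $CE^m$ such entries, and the same argument applies to $\tau$. This proves the claim.

It follows that $\sum_{j\ge m}\sum_{\text{anchors }k}(\Delta x_k^j)^2\le CE^m$. The sequence $\Delta\xi^j=\Delta x^{j-1}+\Delta^2\tau^j$ has increments $\Delta v_k^j$ along the horizon. Applying (14) to it and using (16) gives
$$
\sum_{j>m}\big(|\Delta\xi^j|^2+|\Delta x^{j-1}|^2\big)\le C\ell^2E^m. \tag{17}
$$

iii) For either value of $\chi$, let $\varphi=\sum_k\varphi_k$ and
$$
B^j=\varphi(w^*)-\varphi(w^j)+\langle\lambda^j,\tilde w^j\rangle+\langle\nu^j,\tilde x^j\rangle.
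$$
Convexity and (8) give $0\le B^j\le\Gamma^j$ and $\Delta B^j\le\langle\Delta\lambda^j,\tilde w^j\rangle+\langle\Delta\nu^j,\tilde x^j\rangle$. By (9), the last expression equals $\rho$ times
$$
-|\Delta y^j|^2-\kappa|\Delta z^j|^2-\langle\Delta^2v^j,\tilde w^j\rangle-\chi\kappa\langle\Delta^2x^j,\tilde\xi^j\rangle.
$$
Therefore $G^j=B^j/\rho+\langle\Delta v^j,\tilde w^j\rangle+\chi\kappa\langle\Delta x^j,\tilde\xi^j\rangle$ satisfies
$$
|\Delta y^j|^2+\kappa|\Delta z^j|^2\le G^{j-1}-G^j+\langle\Delta v^{j-1},\Delta w^j\rangle+\chi\kappa\langle\Delta x^{j-1},\Delta\xi^j\rangle.
$$
By (15), $|G^j|\le C\ell H^j$, which tends to zero by (13). Summing over $j>m$ and using (16) and (17) proves $\sum_{j>m}E^j\le C\ell^2H^m$.

Finally, (13) provides an $m\in[t+2,2t+1]$ with $H^m\le CV^t/t$. Since $E^j$ is nonincreasing and $m+t\le4t$, we have $tE^{4t}\le\sum_{j>m}E^j\le C\ell^2V^t/t$. ∎

**Theorem 3.** *Assume (2), and let $N\ge100$, $0<\epsilon\le1$ and $0<p\le\frac12$. For fixed $\rho_1,\rho_2>0$, the upper bound in (5) holds. For $\rho_1=\rho_2=\sqrt N$, (7) holds with an absolute constant.*

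*Proof.* Take $\ell=\lceil C_1\log(N/(p\epsilon))\rceil$, with $C_1$ large enough that Assumption 1 fails with probability at most $p/2$ and $\ell e^{-\ell}\le p/2$.

i) Let the penalties be fixed, and take $\delta=C_2\ell^3/t$. The values of $t$ chosen below ensure that $\delta<0.1$, so $\Lambda\le C/\delta$. For large $C_2$, Lemmas 6 and 8 give
$$
(R^{4t})^2\le C\ell^2t^{-2}(\ell n_\delta+\epsilon^2).
$$
Let $K$ be a large constant. If $t=\lceil KN\ell^6/p\rceil$, then by Lemma 7, with probability at least $1-p$, Assumption 1 holds and $n_\delta=0$. Hence $R^{4t}\le\epsilon$.

If instead $t=\lceil K\ell^3(1/\epsilon+(N/\epsilon^2)^{1/3})\rceil$, then with probability at least $1-p$, Assumption 1 holds and $n_\delta\le CN\ell^6/t+\ell^2$. Hence
$$
(R^{4t})^2\le C\big(N\ell^9/t^3+\ell^5/t^2\big)\le\epsilon^2.
$$
The smaller of the two values of $t$ gives the upper bound in (5).

ii) Let $\rho_1=\rho_2=\sqrt N$ and $p=\frac12$. Since $\kappa=1$ and $\rho\ge1$, the constants in Lemma 6 are absolute. Take $\delta=c/(N\ell^3)$ with $c$ small. By Lemma 7, with probability at least $\frac12$, Assumption 1 holds and $n_\delta=0$. Also $\Lambda\le C\sqrt N\ell^3$. Since $E^{t+1}\le4V^t$, Lemma 6 gives
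$$
(R^{t+1})^2\le C\rho^2V^t\le CN^2\exp\!\big(-ct/(\sqrt N\ell^5)\big).
$$
This is at most $\epsilon^2$ for $t=\lceil K\sqrt N\ell^6\rceil$ with $K$ large, which proves (7). ∎
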